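# A short proof of posterior concentration in fully Bayesian linear inversions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A fully Bayesian linear inversion has two marginal posteriors, one for the model parameters and one for the hyperparameters. The main theorem of Sato, Fukahata & Nozue (2022) says that both approach delta functions at their peaks, the second at the estimate given by Akaike's Bayesian information criterion (ABIC). This study gives a short and complete proof, with the order assumptions of the original made explicit. First, a change of variables splits the hyperparameters into a chi-squared variable and one independent scalar. Second, a single inequality bounds the density of that scalar on the whole real line. The delta-functional limit follows at once. The same inequality gives the orders of the hyperparameter covariance and the agreement of the posterior mean with the ABIC estimate. No matrix differentiation, matrix series or Laplace expansion is needed. For the model parameters, we recover the original limit of the density profile and show that the probability gathers at the level of the peak if and only if the number of model parameters is negligible against the number of data. A solvable example shows that uniqueness of the peak, without a quantitative separation, is not sufficient for the theorem.

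**Key words:** Inverse theory; Probability distributions; Statistical methods.

## 1 INTRODUCTION

The result of a regularised inversion depends on the weights given to the data and to the prior information. ABIC selects these hyperparameters by their marginal likelihood (Akaike 1980; Yabuki & Matsu'ura 1992). The fully Bayesian approach treats them as further random unknowns (Fukuda & Johnson 2008), and then has to summarise a joint posterior.

Sato, Fukahata & Nozue (2022), hereafter SFN, compared the possible summaries. Their main theorem is the delta-functional concentration of the two marginal posteriors (their eqs 37, 38 and 51). It comes with orders for the hyperparameter covariance (their eq. 36) and with the asymptotic equality of the posterior mean and the ABIC estimate. Their Appendices B–D compute and invert a Hessian by matrix calculus, count the orders of its terms, expand the regularised inverse in a matrix series and apply Laplace's method. The tails of the hyperparameter posterior are not estimated there.

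Several of our ingredients are older. Separating a variance ratio from a chi-squared scale is standard (Box & Tiao 1973). SFN also integrate out this scale, and Fox & Norton (2016) base a sampler on the two scalar functions that remain. The effective number of parameters belongs to the evidence framework of Gull and Skilling, as developed by MacKay (1992), who obtained approximate error bars for the hyperparameters from it. Wolpert (1993) advocated integrating out the hyperparameters, and MacKay (1999) explained why the resulting peak is unrepresentative in high dimensions. Bounding the higher derivatives of logistic functions by lower ones is a familiar device (e.g. Bach 2010).

Related asymptotic results include the Laplace expansion of posterior moments (Tierney & Kadane 1986) and its finite-sample versions (Kasprzak et al. 2022). Dicker & Erdogdu (2017) prove frequentist concentration of variance-component estimates, and Ju et al. (2026) compare Bayes and empirical Bayes estimators at fixed model dimension. We use none of these theorems, and we know of no other proof of the theorem of SFN.

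This study reduces the proof to one observation: the Jacobian of the change of variables is controlled by the ABIC function itself. First, we state the theorem and prove the resulting bound. Second, we use a solvable example to show which unconditional readings of the theorem are false. The remaining calculations are in the appendices.

## 2 FRAMEWORK

We first fix the model and the assumptions, and then give the theorem and the central argument.

### 2.1 Fully Bayesian inversion

Let $\mathbf d\in\mathbb R^N$ be the data and $\mathbf a\in\mathbb R^M$ the model parameters. The cost functions are

$$U(\mathbf a)=\tfrac12(\mathbf{Ha}-\mathbf d)^{\rm T}\mathbf E^{-1}(\mathbf{Ha}-\mathbf d),\qquad V(\mathbf a)=\tfrac12\mathbf a^{\rm T}\mathbf{Ga}.\tag{1}$$

Here $\mathbf E$ is positive definite and $\mathbf G$ is positive semidefinite of rank $P$. With $\mathbf K:=\mathbf H^{\rm T}\mathbf E^{-1}\mathbf H$, the matrix $\mathbf K+\mathbf G$ is positive definite. The uniform hyperprior on $0<\sigma^2,\rho^2<\infty$ gives the joint posterior

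$$p(\mathbf a,\sigma^2,\rho^2|\mathbf d)\propto(\sigma^2)^{-N/2}(\rho^2)^{-P/2}\exp(-U/\sigma^2-V/\rho^2),\tag{2}$$

which we take to be normalisable. The data are fixed throughout, so all probabilities and means $\langle\cdot\rangle$ refer to eq. (2).

Put $\alpha^2:=\sigma^2/\rho^2$ and $n:=N+P-M\le N$. The minimiser and the minimum of $2(U+\alpha^2V)$ are

$$\mathbf a_*=(\mathbf K+\alpha^2\mathbf G)^{-1}\mathbf H^{\rm T}\mathbf E^{-1}\mathbf d,\qquad s=2U(\mathbf a_*)+2\alpha^2V(\mathbf a_*).\tag{3}$$

### 2.2 Reductions and assumptions

A Gaussian integral over $\mathbf a$ gives

$$p(\sigma^2,\rho^2|\mathbf d)\propto(\sigma^2)^{-n/2}(\alpha^2)^{P/2}|\mathbf K+\alpha^2\mathbf G|^{-1/2}e^{-s/(2\sigma^2)}.\tag{4}$$

Two gamma integrals over the hyperparameters give, with $L:=\max(N,P)-2$,

$$p(\mathbf a|\mathbf d)\propto U^{1-N/2}V^{1-P/2}\propto X^{-L/2},\qquad X(\mathbf a):=\Big(\frac UN\Big)^{\frac{N-2}L}\Big(\frac VP\Big)^{\frac{P-2}L}.\tag{5}$$

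At fixed $\alpha^2$, eq. (4) is largest for $\sigma^2=s/n$. Its peak therefore minimises

$$\mathrm{ABIC}(\alpha^2)=n\ln s-P\ln\alpha^2+\ln|\mathbf K+\alpha^2\mathbf G|.\tag{6}$$

We suppose the minimum is attained at $\hat\alpha^2\in(0,\infty)$, and a hat marks values there. Thus $\hat{\mathbf a}=\mathbf a_*(\hat\alpha^2)$, $\hat\sigma^2=\hat s/n$ and $\hat\rho^2=\hat\sigma^2/\hat\alpha^2$. We suppose $\hat V:=V(\hat{\mathbf a})>0$ and define

$$t:=\ln\frac{\alpha^2}{\hat\alpha^2},\qquad A(t):=\mathrm{ABIC}(\alpha^2)-\mathrm{ABIC}(\hat\alpha^2)\ge0,\qquad u(t):=\frac s{\hat s},\qquad v(t):=ue^{-t},\tag{7}$$

$$\gamma:=2\hat V/\hat\rho^2,\qquad R:=\sup_t\max\{u,\ V(\mathbf a_*)/\hat V\}.\tag{8}$$

The number $\gamma$ is the effective number of parameters. For a sequence of problems we use the following conditions, with constants uniform along the sequence.

- **(H1)** $R$ is bounded.
- **(H2)** For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $A(t)\ge c_\varepsilon\gamma$ for $|t|\ge\varepsilon$.
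- **(H3)** $A''(0)\ge\kappa\gamma$ for some $\kappa>0$.

These conditions make the conventions of SFN precise. They take $U$ and $V$ to be of exact orders $N$ and $P$, with hyperparameters of order one. This gives $n\asymp N$ and $\gamma\asymp P$, which we call the *SFN regime*. Their upper bounds on $U$ and $V$, applied to every $\mathbf a_*$, give (H1), since $\sup s=2\sup U(\mathbf a_*)$.

Condition (H2) expresses their assumption that the log posterior is extensive and has a unique maximum. Condition (H3) is used only for rates, and it is equivalent to their order estimate for the inverse Hessian (Appendix B2). If $A$ is unimodal, (H3) implies (H2) (Appendix B3).

Below, $C$ denotes constants that depend only on those in the conditions assumed.

### 2.3 Asymptotic forms of the posteriors

**Theorem.** *Assume (H1).*

**(a) Hyperparameters, large $P$** (SFN eq. 37). *If $\gamma\to\infty$ and (H2) holds, then $(\sigma^2/\hat\sigma^2,\rho^2/\hat\rho^2)\to(1,1)$ in probability.*

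**(b) Hyperparameters, large $N$** (SFN eq. 38). *If $n\to\infty$ with $\gamma$ bounded, then $\sigma^2/\hat\sigma^2\to1$ and $\rho^2/\hat\rho^2=[1+o(1)]\,x$ in probability. The law of $x$ is within $o(1)$, in total variation, of the density $\psi(x)\propto e^{-A(-\ln x)/2}$, which peaks at $x=1$.*

**(c) Covariance** (SFN eq. 36). *The covariance of $(\sigma^2/\hat\sigma^2,\rho^2/\hat\rho^2)$ is*

$$\begin{pmatrix}O(1/n)&O(1/n)\\O(1/n)&O(1/\gamma)\end{pmatrix}.\tag{9}$$

*For the inverse Hessian at the peak, which is what SFN evaluate, this holds under (H3). For the actual posterior covariance it holds under (H2), (H3) and $\gamma\ge32$.*

**(d) Model parameters** (SFN eq. 51). *Let $\check{\mathbf a}=\mathbf a_*(\check\alpha^2)$ be a peak of eq. (5), with $\check X:=X(\check{\mathbf a})>0$.*

1. *If $L\to\infty$, the profile $X^{-L/2}$, normalised over $X\ge\check X$, tends to a delta function at $X/\check X=1$.*
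2. *In the SFN regime, let $N\to\infty$ with (H2) and $\gamma\ge32$. Suppose that $\ln(\check\alpha^2/\hat\alpha^2)$ is bounded and $p(\check{\mathbf a}|\mathbf d)\ge p(\hat{\mathbf a}|\mathbf d)$. Then $X(\mathbf a)/\check X\to1$ in probability if and only if $M/N\to0$.*

**(e) Posterior mean** (SFN Appendix D). *Under (H2), (H3) and $\gamma\ge32$,*

$$\|\langle\mathbf a\rangle-\hat{\mathbf a}\|\le\frac C\gamma\|\hat{\mathbf a}\|,\qquad\text{where }\|\mathbf a\|^2:=\mathbf a^{\rm T}(\mathbf K+\hat\alpha^2\mathbf G)\mathbf a.\tag{10}$$

In the SFN regime, $1/n$ and $1/\gamma$ become $1/N$ and $1/P$. Moreover $P\asymp\gamma\le N$ by Lemma 2 below, so $1/N\asymp\min(1/N,1/P)$. These are the original orders.

Part (d1) is the limit derived in Appendix C of SFN, who leave open how much probability the delta function carries. Part (d2) answers that question. Its conditions on $\check{\mathbf a}$ describe the best point of a bounded search range containing $\hat\alpha^2$. As SFN note, such a restriction is needed because the density is infinite at $V=0$. The posterior itself is never truncated in this paper.

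### 2.4 Factorisation and an envelope for the posterior

**Lemma 1.** *Put $w:=n\sigma^2/s$ and $m:=\max(u,v)$. Then*

$$\sigma^2/\hat\sigma^2=uw,\qquad\rho^2/\hat\rho^2=vw.\tag{11}$$

*The variables $t$ and $w$ are independent, $n/w\sim\chi^2_{n-4}$, and $t$ has the density*

$$\pi(t)=Z^{-1}uv\,e^{-A/2}=Z^{-1}m^2e^{-|t|}e^{-A/2},\tag{12}$$

*where $Z$ is the normalising constant.*

*Proof.* Eq. (11) restates the definitions. The right side of eq. (4) is proportional to $e^{-A(t)/2}w^{-n/2}e^{-n/(2w)}$, and $d\sigma^2d\rho^2\propto uvw\,dt\,dw$. The product factorises as stated. Finally, $u/v=e^t$ gives $uv=m^2e^{-|t|}$. ∎

The next lemma is proved in Appendix A by one-variable calculus.

**Lemma 2.** *We have $\gamma\le\min(n,P)$, $m\ge1$ and $|\ln u|,|\ln v|\le|t|$. Furthermore,*

$$|A''|,\ |A'''|\le48\gamma\qquad(|t|\le1),\tag{13}$$

$$m\le2Re^{2A/\gamma}\qquad(t\in\mathbb R),\tag{14}$$

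$$-R\gamma\min(1,|t|)\le n(u-1)\le R(A+\gamma|t|)\qquad(t\in\mathbb R).\tag{15}$$

Since $A(0)=A'(0)=0$, eq. (13) gives $A\le24$ on $|t|\le(1+\gamma)^{-1/2}$. Integrating eq. (12) over this interval, we obtain

$$Z^{-1}\le C\sqrt{1+\gamma}.\tag{16}$$

For $\gamma\ge32$, eq. (14) gives $m^4\le16R^4e^{A/4}$. Hence, for every real $t$,

$$\boxed{\ \pi(t)\le m^2\pi(t)\le CR^4\sqrt\gamma\;e^{-A(t)/4-|t|}\ }\tag{17}$$

with an absolute constant $C$. This envelope uses none of (H1)–(H3).

*Proof of (a).* By eq. (17), (H1) and (H2), $\Pr(|t|\ge\varepsilon)\le C\sqrt\gamma\,e^{-c_\varepsilon\gamma/4}\to0$. Thus $u,v\to1$ in probability. Also $w\to1$, because $n\ge\gamma\to\infty$. Eq. (11) gives the claim. ∎

Parts (b) and (c) are proved in Appendix B, part (d) in Appendix C and part (e) in Appendix D.

## 3 SYNTHETIC TEST

The following problem can be solved exactly. Let $N=M=P$ be even, $\mathbf E=\mathbf G=\mathbf I$ and $0<\eta\le1/2$. Let $\mathbf H$ be diagonal, with $H_{ii}^2=1+\eta$ for half of the indices and $H_{ii}^2=1-\eta$ for the rest. Take $d_i^2=1+H_{ii}^2$.

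Substitution in eqs (3) and (6) gives $\hat\sigma^2=\hat\rho^2=1$ and

$$A=N\ln\cosh\Big(\frac12\ln\frac{c_+}{c_-}\Big),\qquad u=\frac{e^t}2\Big(\frac1{c_+}+\frac1{c_-}\Big),\qquad c_\pm:=\frac{e^t+1\pm\eta}{2\pm\eta}.\tag{18}$$

The ratio $c_+/c_-$ is strictly monotone in $t$, so the peak is unique. Uniformly in $\eta$, both $U(\hat{\mathbf a})$ and $\hat V$ are of exact order $N$, and $R\le9$.

For $\eta=1/2$, the function $A/N$ is fixed and unimodal, with positive curvature at zero. Conditions (H1)–(H3) hold, and the hyperparameters concentrate.

For $\eta=1/N$, eq. (18) gives $A=O(1/N)$ and $uv=4e^t(1+e^t)^{-2}[1+O(1/N)]$, uniformly in $t$. By Lemma 1, the ratio $\sigma^2/(\sigma^2+\rho^2)=e^t/(1+e^t)$ is asymptotically uniform on $(0,1)$. There is no concentration. A unique peak and extensive individual terms are therefore not enough, because the terms can cancel. Extensivity has to refer to differences of the log posterior, as it does in (H2).

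## 4 DISCUSSION AND CONCLUSIONS

The theorem rests on the factorisation (11) and the envelope (17). The factorisation makes the Hessian diagonal and explains the unequal orders in eq. (9): near the peak, $u$ changes at the rate $\gamma/n$, whereas $v$ changes at the rate $1-\gamma/n$. The envelope treats the peak and both tails together, so every moment estimate reduces to an elementary integral.

We do not prove the unconditional readings of the original statement, because they are false.

- The peak must be quantitatively separated, as Section 3 shows.
- Increasing $P$ at fixed $N$ cannot concentrate $\sigma^2/\hat\sigma^2$, since the independent factor $w$ keeps its spread. This limit also violates the order conventions of SFN.
- When $M/N$ stays away from zero, the probability near the peak level of $p(\mathbf a|\mathbf d)$ tends to zero. Eq. (C2) measures the gap, in line with the explanations given by MacKay (1999) and SFN.

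The proof also covers hyperpriors $(\sigma^2)^k(\rho^2)^l$ with fixed $k,l>-1$, the hats still referring to eq. (6). The chi-squared degrees of freedom and the powers of $U$ and $V$ in $p(\mathbf a|\mathbf d)$ shift by constants. The factor $uv$ in eq. (12) becomes
$$u^{1+k}v^{1+l}\le m^{2+k+l}e^{-\delta|t|},\qquad\delta:=1+\min(k,l)>0.$$
Under (H1), the envelope then holds with $e^{-\delta|t|}$ once $\gamma\ge8(4+k+l)$. Parts (a), (d), (e) and the posterior covariance follow as before. For the logarithmic hyperprior $k=l=-1$, the untruncated posterior is improper because $A$ has a finite limit as $t\to\infty$ (cf. Hobert & Casella 1996).

Finally, the large parameter in the proof is $\gamma$ rather than $P$. Parts (a)–(c) and (e) therefore also apply, under the same conditions, to finely discretised problems with $\gamma\ll P$.

## REFERENCES

Akaike, H., 1980. Likelihood and the Bayes procedure, in *Bayesian Statistics*, pp. 143–166, University Press, Valencia.

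Bach, F., 2010. Self-concordant analysis for logistic regression, *Electron. J. Stat.*, **4**, 384–414.

Box, G.E.P. & Tiao, G.C., 1973. *Bayesian Inference in Statistical Analysis*, Addison-Wesley.

Dicker, L.H. & Erdogdu, M.A., 2017. Flexible results for quadratic forms with applications to variance components estimation, *Ann. Stat.*, **45**, 386–414.

Fox, C. & Norton, R.A., 2016. Fast sampling in a linear-Gaussian inverse problem, *SIAM/ASA J. Uncertain. Quantif.*, **4**, 1191–1218.

Fukuda, J. & Johnson, K.M., 2008. A fully Bayesian inversion for spatial distribution of fault slip with objective smoothing, *Bull. seism. Soc. Am.*, **98**, 1128–1146.

Hobert, J.P. & Casella, G., 1996. The effect of improper priors on Gibbs sampling in hierarchical linear mixed models, *J. Am. Stat. Assoc.*, **91**, 1461–1473.

Ju, Y., Wang, Y., He, J., Wahlberg, B. & Hjalmarsson, H., 2026. Bayes estimators with performance comparable to empirical Bayes estimators and improved local robustness, arXiv:2609.06696.

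Kasprzak, M.J., Giordano, R. & Broderick, T., 2022. How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences, arXiv:2209.14992.

MacKay, D.J.C., 1992. Bayesian interpolation, *Neural Comput.*, **4**, 415–447.

MacKay, D.J.C., 1999. Comparison of approximate methods for handling hyperparameters, *Neural Comput.*, **11**, 1035–1068.

Sato, D., Fukahata, Y. & Nozue, Y., 2022. Appropriate reduction of the posterior distribution in fully Bayesian inversions, arXiv:2205.07559.

Tierney, L. & Kadane, J.B., 1986. Accurate approximations for posterior moments and marginal densities, *J. Am. Stat. Assoc.*, **81**, 82–86.

Wolpert, D.H., 1993. On the use of evidence in neural networks, *Adv. Neural Inf. Process. Syst.*, **5**, 539–546.

Yabuki, T. & Matsu'ura, M., 1992. Geodetic data inversion using a Bayesian information criterion for spatial distribution of fault slip, *Geophys. J. Int.*, **109**, 363–375.

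## APPENDIX A: ELEMENTARY BOUNDS ON THE ABIC FUNCTION

We prove Lemma 2. Primes denote derivatives in $t$, and $V$ means $V(\mathbf a_*)$.

Choose linear coordinates in which $\mathbf K+\hat\alpha^2\mathbf G=\mathbf I$ and $\hat\alpha^2\mathbf G=\mathrm{diag}(j_i)$. Then $0\le j_i\le1$, and exactly $P$ of the $j_i$ are nonzero. The components of $\mathbf a_*$ and the associated logistic functions are

$$a_i=\frac{\hat a_i}{1-j_i+j_ie^t},\qquad\ell_i:=\frac{j_ie^t}{1-j_i+j_ie^t}\in[0,1].\tag{A1}$$

They satisfy $a_i'=-\ell_ia_i$ and $\ell_i'=\ell_i(1-\ell_i)$. From $s=\mathbf d^{\rm T}\mathbf E^{-1}\mathbf d-\sum\hat a_ia_i$ we obtain

$$s'=\sum_ij_ie^ta_i^2=2\alpha^2V\in[0,s].\tag{A2}$$

Put $q:=s'/s\in[0,1]$ and $g:=\sum_{j_i>0}(1-\ell_i)$. The function $g$ is nonincreasing, and

$$(\ln u)'=q,\qquad(\ln v)'=q-1,\qquad A'=nq-g,\qquad nq=\frac\gamma v\,\frac V{\hat V}.\tag{A3}$$

As $A'(0)=0$, we have $nq(0)=g(0)=\gamma$. This proves the first sentence of the lemma.

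*Eq. (13).* Differentiating once or twice multiplies the $i$th term of eq. (A2) by $1-2\ell_i$ or by $1-6\ell_i(1-\ell_i)$. Both factors lie in $[-1,1]$, so $|s''|,|s'''|\le s'$. Therefore

$$|q'|=|s''/s-q^2|\le2q,\qquad|q''|=|s'''/s-3qs''/s+2q^3|\le6q.\tag{A4}$$

Termwise differentiation likewise gives $|g'|,|g''|\le g$. On $|t|\le1$ it follows that $nq\le e^2\gamma$ and $g\le e\gamma$. Eq. (13) follows from $6e^2+e<48$.

*Eq. (14).* Since $u\le R$, only points with $v(t)>2R$ need attention. The function $v$ is nonincreasing with $v(0)=1$, so there is $t_0\in(t,0)$ with $v(t_0)=2R$. On $[t,t_0]$, eq. (A3) gives $nq\le\gamma/2$, while $g\ge\gamma$. Thus $A'\le-\gamma/2$ there. Using $A(t_0)\ge0$ and $(\ln v)'\ge-1$, we find

$$A(t)\ge\frac\gamma2(t_0-t)\ge\frac\gamma2\ln\frac{v(t)}{2R}.$$

*Eq. (15).* For $t\ge0$ we have $0\le u-1\le R\ln u$ and $n\ln u=A+\int_0^tg\le A+\gamma t$. For $t\le0$, integrate $0\le nu'=\gamma e^tV/\hat V\le R\gamma e^t$ from $t$ to $0$. ∎

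## APPENDIX B: MARGINAL POSTERIOR OF THE HYPERPARAMETERS

### B1 The limit of many data

Let $\gamma$ be bounded and $n\to\infty$. For $t\ge0$ we have $m=u\le R$, so eqs (12) and (16) give $\pi\le Ce^{-t-A/2}$. We apply the upper bound in eq. (15) for $t\ge0$ and the lower bound for $t\le0$. This yields $\langle|u-1|\rangle=O(1/n)$. Hence $\sigma^2/\hat\sigma^2=uw\to1$ in probability, and $\rho^2/\hat\rho^2=uwx$ with $x:=e^{-t}$.

For large $n$, eq. (15) also gives $u\ge1/2$ everywhere. Then $\langle|u^{-2}-1|\rangle\le6\langle|u-1|\rangle\to0$. So $\pi$ is within $o(1)$, in total variation, of the density proportional to $u^{-2}\pi\propto e^{-t-A/2}$. In the variable $x$ this density is $\psi$, which proves (b).

### B2 The inverse Hessian

In the variables $(t,w)$, minus the logarithm of eq. (4) is $A(t)/2+(n/2)(\ln w+1/w)$ plus a constant. Its Hessian at the peak $(0,1)$ is $\mathrm{diag}(A''(0)/2,\,n/2)$. At a stationary point the inverse Hessian transforms by the Jacobian, here that of eq. (11). With $r:=\gamma/n$, the result is

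$$\frac2n\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac2{A''(0)}\begin{pmatrix}r^2&-r(1-r)\\-r(1-r)&(1-r)^2\end{pmatrix}.\tag{B1}$$

Under (H3) this has the orders (9). Conversely, its trace is at least $1/A''(0)$, so those orders imply (H3).

### B3 The posterior covariance

By (H3) and eq. (13), $A\ge\kappa\gamma t^2/4$ for $|t|\le\min(1,\kappa/32)$. For unimodal $A$ this implies (H2). Together with (H2) it gives $A\ge\kappa'\gamma\min(t^2,1)$ for all $t$, with a constant $\kappa'>0$.

Insert this bound in eq. (17). The range $|t|\le1$ gives a Gaussian integral, and the rest is exponentially small in $\gamma$. Using also $A^2e^{-A/4}\le Ce^{-A/8}$, we obtain

$$\langle m^2t^2\rangle\le C/\gamma,\qquad\langle t^4\rangle\le C/\gamma^2,\qquad\langle A^2\rangle\le C.\tag{B2}$$

Eq. (15) and the inequality $|v-1|\le m|t|$ now give

$$\langle(u-1)^2\rangle\le C\gamma/n^2,\qquad\langle(v-1)^2\rangle\le C/\gamma.\tag{B3}$$

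For $f,h\in\{u,v\}$, independence yields

$$\mathrm{Cov}(fw,hw)=\langle w^2\rangle\,\mathrm{Cov}(f,h)+\mathrm{Var}(w)\,\langle f\rangle\langle h\rangle.$$

Here $\langle w\rangle=n/(n-6)$ and $\mathrm{Var}(w)=2\langle w\rangle^2/(n-8)$, with $n\ge\gamma\ge32$. Eq. (B3) and the Cauchy–Schwarz inequality give eq. (9). This completes (c). ∎

## APPENDIX C: MARGINAL POSTERIOR OF THE MODEL PARAMETERS

### C1 Density profile and probability mass

The normalised profile $X^{-L/2}$ gives the weight $(1+\varepsilon)^{1-L/2}\to0$ to the range $X>(1+\varepsilon)\check X$. This proves (d1).

For (d2), define the constant $X_0$ by

$$L\ln\frac{X(\mathbf a)}{X_0}=(N-2)\ln\frac{2U(\mathbf a)}{N\hat\sigma^2}+(P-2)\ln\frac{2V(\mathbf a)}{P\hat\rho^2}.\tag{C1}$$

We first show that $X(\mathbf a)/X_0\to1$ in probability. By eq. (2), $2U/\sigma^2\sim\chi^2_{N-2}$ and $2V/\rho^2\sim\chi^2_{P-2}$ given $\mathbf a$, and hence unconditionally. Passing to subsequences, it suffices to treat two cases.

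- If $P\to\infty$, both logarithms on the right of eq. (C1) tend to zero by (a).
- If $P$ is bounded, the first tends to zero by (b). The second is bounded in probability by eqs (11) and (17), and its weight $(P-2)/L$ tends to zero.

It remains to compare $\check X$ with $X_0$. At $\hat{\mathbf a}$, the two ratios in eq. (C1) are $(n-\gamma)/N$ and $\gamma/P$. We use $\check X\le X(\hat{\mathbf a})$, $\ln y\le y-1$ and $N,P\ge8$ to obtain

$$\ln\frac{\check X}{X_0}\le-\frac3{4L}\big[(N-n+\gamma)+(P-\gamma)\big]=-\frac{3M}{4L}.\tag{C2}$$

Since $M/L\ge\min(M/N,1)$, the limit $\check X/X_0\to1$ forces $M/N\to0$.

Conversely, let $M/N\to0$. For bounded $t$, eq. (A4) gives $q=O(\gamma/n)$, and eq. (A1) gives $V(\mathbf a_*)\asymp\hat V$. The two ratios in eq. (C1) at $\check{\mathbf a}$ are therefore

$$\frac nN\,u(1-q)=1+O(M/N),\qquad\frac\gamma P\,\frac{V(\check{\mathbf a})}{\hat V}\asymp1.$$

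As $P\le M$, we get $\ln(\check X/X_0)=O(M/N)\to0$. This proves (d2). ∎

### C2 Relation to the joint mode

SFN also identify $\check{\mathbf a}$ with a mode of the joint posterior. Their comparison can be written as follows.

Maximising eq. (2) over the hyperparameters leaves $U^{-N/2}V^{-P/2}$. Its stationary points are the $\mathbf a_*$ at which $\phi(t):=\ln(\alpha^2V/U)$ equals $\ln(P/N)$. For eq. (5), the required value is $\ln[(P-2)/(N-2)]$. The two values differ by $O(1/N+1/P)$.

Suppose $\phi'$ is bounded below by a positive constant on a fixed neighbourhood of a root of the first equation. For large $N$ and $P$, the second equation then has a root within $O(1/N+1/P)$. Since $|a_i'|\le|a_i|$, the two estimates agree to the same relative order in the norm (10).

## APPENDIX D: POSTERIOR MEAN

The conditional mean of $\mathbf a$ given the hyperparameters is $\mathbf a_*$, so $\langle\mathbf a\rangle=\langle\mathbf a_*\rangle$. In the coordinates of Appendix A, the norm (10) is Euclidean.

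For $t\ge0$ we have $|a_i-\hat a_i|\le|\hat a_i|$. For $t\le0$, the identity $a_i-\hat a_i=j_i(1-e^t)a_i$ gives
$$\|\mathbf a_*-\hat{\mathbf a}\|^2\le2\hat\alpha^2V(\mathbf a_*)\le R\|\hat{\mathbf a}\|^2.$$
On $|t|\le1$, eq. (A1) gives $|a_i'|,|a_i''|\le|a_i|\le e|\hat a_i|$. Taylor's theorem inside this interval, and the preceding bounds outside it, yield

$$\|\mathbf a_*-\hat{\mathbf a}-t\,\mathbf a_*'(0)\|\le(1+\sqrt R)\,t^2\|\hat{\mathbf a}\|\quad(t\in\mathbb R),\qquad\|\mathbf a_*'(0)\|\le\|\hat{\mathbf a}\|.\tag{D1}$$

By eq. (B2), it remains only to show $\langle t\rangle=O(1/\gamma)$. We compare $\pi(t)$ with $\pi(-t)$, which cancels the quadratic term of $A$. Eq. (13) and $|(\ln uv)'|=|2q-1|\le1$ give

$$|\ln\pi(t)-\ln\pi(-t)|\le2t+8\gamma t^3\qquad(0\le t\le1).$$

Now use $|y-z|\le(y+z)|\ln y-\ln z|$, and $|t|\le t^2$ for $|t|\ge1$. By eq. (B2),

$$|\langle t\rangle|\le\langle t^2\rangle+\int_0^1t\,|\pi(t)-\pi(-t)|\,dt\le3\langle t^2\rangle+8\gamma\langle t^4\rangle\le C/\gamma.$$

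Averaging eq. (D1) proves (e). ∎
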